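# THE RANGE OF A SECOND ORDER CONDITION OF OPTIMALITY AND THE INDEX OF THE HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the cost gradient vanishes at a solution of a minimization problem with $m$ equality constraints, Polak and Messerli test optimality by means of the set

$$L=\{(q(x),Ax)\mid x\in C\}.$$

Here $q$ is the Hessian form of the cost, $A$ is the Jacobian of the equality constraints, and $C$ is a convex cone approximating the other constraints. We ask which sets $L$ can be, and how many negative eigenvalues $q$ needs to produce them. We assume that $m\ge2$, that $AC=E^m$, and that $q$ is nonnegative, but not identically zero, on $C\cap\ker A$.

Under these assumptions, the sets $L$ are exactly the nonempty unions of epigraphs of locally Lipschitz functions which are positively homogeneous of degree two. Closed cones give exactly the countable unions. Closed cones satisfying the strict second order condition give exactly the single epigraphs.

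Suppose that the directions in which $L$ contains its lower boundary form a set of packing dimension at most $\beta\le m-1$. Then $\lfloor2\beta\rfloor+2$ negative eigenvalues suffice to produce $L$, and this bound is best possible. In particular, the sharp number under the strict condition is $2m$. If the cone is also polyhedral, it is $m$.

---

**Introduction:** Necessary conditions of optimality usually assert that a ray of improvement misses the interior of a set built from the data. In first order theory this set is a convex cone, and a separating hyperplane gives the multipliers. This paper studies the set which takes its place when the cost gradient vanishes. The setting is that of [1, 2].

**1. Basic Problem:** Given continuously differentiable maps $f:E^n\to E^1$, $r:E^n\to E^m$ and a set $\Omega\subset E^n$, minimize $f(x)$ subject to $r(x)=0$, $x\in\Omega$.

Let $\hat x$ be a solution, let $f$ be twice continuously differentiable, and let the convex cone $C$ be a conical approximation to $\Omega$ at $\hat x$ in the sense of [1]. About this notion we need only the fact that a convex cone containing the origin is a conical approximation to itself there. Put $q(x)=x^T\frac{\partial^2f}{\partial x^2}(\hat x)\,x$, $A=\frac{\partial r}{\partial x}(\hat x)$, and

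**2.** $$L=\{(q(x),Ax)\mid x\in C\}\subset E^1\times E^m .$$

**3. Theorem [1]:** If $\nabla f(\hat x)=0$, then no point of the ray $R=\{(y^0,0)\mid y^0\le0\}$ is interior to $L$.

Polak and Messerli observe that $L$ need not be convex, and they use a paraboloid to separate it from $R$. The best surface for this purpose is the lower boundary of $L$ itself. One is thus led to ask what shapes $L$ can have, and how its shape restricts the Hessian.

The closest results known to us concern polyhedral constraints. The lower boundary is then the optimal value of a quadratic program. Nouiehed, Pang and Razaviyayn [3] prove that such a value is a difference of convex functions when the form is copositive on the recession cone of the constraints. Convexity of the joint range of two quadratic functions on a whole space is studied in [4].

There are also representation theorems for other objects. Thach [5] obtains general sets as linear images of differences of convex sets, and Thach and Konno [6] attach an index of nonconvexity to such representations. Hempel, Goulart and Lygeros [7] obtain differences of convex functions from solutions of convex parametric programs. We know of no earlier description of the sets (2), or of the number of negative eigenvalues they require.

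In this paper we give both, under the assumptions in Definition (4). The number of negative eigenvalues turns out to be controlled by the dimension of the part of the lower boundary which belongs to $L$.

**II. The Sets $L$ and the Index of the Hessian:** Throughout, $m\ge2$. We write $B$ for the closed unit ball and $S$ for the unit sphere of $E^m$. All cones contain the origin.

**4. Definition:** A *triple* $(q,A,C)$ consists of a quadratic form $q$ on some $E^n$, a linear map $A:E^n\to E^m$, and a convex cone $C\subset E^n$. It *produces* the set (2). Its *index* is the number of negative eigenvalues of $q$. With $N=C\cap\ker A$, the triple is *admissible* if

(i) $AC=E^m$, (ii) $q\ge0$ on $N$, and (iii) $q(x_0)>0$ for some $x_0\in N$.

It is *strict* if, in addition, $C$ is closed and $q>0$ on $N\setminus\{0\}$.

**5. Remark:** If (i) fails, the origin is not interior to $AC$, and Theorem (3) carries no information. If (i) holds, Theorem (3) implies (ii). Indeed, a vector in $N$ with $q<0$ would put into $L$ every point below the graph of the continuous function $g_0$ in (17), and $g_0(0)=0$. Conversely, every admissible triple comes from the Basic Problem with $f=q/2$, $r=A$, $\Omega=C$, $\hat x=0$. Thus the only informative case which we exclude is that in which $q$ vanishes identically on $N$.

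**6. Definition:** Let $V$ be the class of locally Lipschitz functions $g:E^m\to E^1$ such that $g(\rho y)=\rho^2g(y)$ for $\rho\ge0$. For $g\in V$, the set $\operatorname{epi}g=\{(y^0,y)\mid y^0\ge g(y)\}$ will be called a *Lipschitz paraboloid*.

Every Lipschitz function on $S$, of whatever sign, extends uniquely to a member of $V$.

**7. Theorem:** A set $L\subset E^{m+1}$ is produced

(i) by an admissible triple if and only if it is a nonempty union of Lipschitz paraboloids;

(ii) by an admissible triple with a closed cone if and only if it is a nonempty countable union of Lipschitz paraboloids;

(iii) by a strict triple if and only if it is a Lipschitz paraboloid.

For a set $L$ as in (i), define its *floor* $v$ and its *contact set* $\Gamma$ by

$$v(y)=\inf\{y^0\mid (y^0,y)\in L\},\qquad \Gamma=\{\theta\in S\mid (v(\theta),\theta)\in L\}.$$

The floor takes values in $[-\infty,\infty)$. It is upper semicontinuous and positively homogeneous of degree two, with $v(0)=0$. Moreover,

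**8.** $$L=\{(y^0,y)\mid y^0>v(y)\}\ \cup\ \{0\}\ \cup\ \{(\rho^2v(\theta),\rho\theta)\mid \rho>0,\ \theta\in\Gamma\}.$$

For any triple producing $L$, we have $v(y)=\inf\{q(x)\mid Ax=y,\ x\in C\}$, and $\Gamma$ is the set of directions in which this infimum is attained.

**9. Definition:** A set is *$\beta$-small* if there is a constant $c$ such that, for each $\varepsilon\in(0,1]$, it can be covered by at most $c\,\varepsilon^{-\beta}$ closed balls of radius $\varepsilon$. The *packing dimension* $\dim_P\Gamma$ is the infimum of those $\beta\ge0$ for which $\Gamma$ can be covered by countably many $\beta$-small sets (see [8]).

The constructions for general cones all use the following form and linear map on $E^m\times E^1\times E^k$. The form has index $k$.

**10.** $$q(y,t,u)=t^2-\|u\|^2,\qquad A(y,t,u)=y .$$

**11. Theorem:** Let $0\le\beta\le m-1$ and $k=\lfloor2\beta\rfloor+2$.

(i) Every nonempty union of Lipschitz paraboloids with $\dim_P\Gamma\le\beta$ is produced by the pair (10) and a suitable convex cone. If the union is countable, the cone can be taken closed.

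(ii) There is a nonempty countable union of Lipschitz paraboloids with $\dim_P\Gamma\le\beta$ which is produced by no triple of index less than $k$.

(iii) Every Lipschitz paraboloid is produced by a strict triple of index $2m$. Some Lipschitz paraboloid is produced by no triple of smaller index.

The count arises as follows. To keep convex combinations above a Lipschitz floor, the directions of the $u$-components of two minimizers may have to differ by the square root of the distance between their right-hand sides. Taking the square root of a metric doubles its dimension. These directions lie on a sphere of dimension $k-1$, so one expects the condition $k-1>2\beta$. Part (ii) shows that equality is not enough.

**12. Corollary:** Every upper semicontinuous $v:E^m\to[-\infty,\infty)$ which is positively homogeneous of degree two, with $v(0)=0$, is the floor of a set produced by an admissible triple of index $2$ with a closed cone.

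Thus two negative eigenvalues give every possible floor. As many as $2m-2$ more may be needed solely to make the infimum attained.

**13. Remark:** Hausdorff dimension cannot replace packing dimension in Theorem (11). There is a union of Lipschitz paraboloids which requires index $2m$, although its contact set has Hausdorff dimension zero.

We now turn to the Nonlinear Programming Problem with finitely many inequalities,

**14.** $$\min\{f(x)\mid r(x)=0,\ h(x)\le0\}.$$

The closed cone used for this problem in [1] is obtained by linearizing the active inequalities, and is therefore polyhedral.

**15. Theorem:** A set is produced by a strict triple with a polyhedral cone if and only if it is the epigraph of a continuous function of the form

**16.** $$v(y)=\min\{q_j(y)\mid 1\le j\le J,\ y\in P_j\},$$

where the $q_j$ are quadratic forms and the $P_j$ are polyhedral convex cones covering $E^m$. The triple can always be chosen of index at most $m$. For $v(y)=-\|y\|^2$, no strict triple with a polyhedral cone has smaller index.

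The necessity of (16) is a standard fact of quadratic programming (compare [3, 9]). Our contribution here is the converse with the sharp index.

**III. Conclusions:** We have described the sets which occur in the condition of Polak and Messerli for admissible triples with $m\ge2$. Even under the strict second order condition, the lower boundary can be any Lipschitz function of the direction. In particular, it need not be directionally differentiable, or a difference of convex functions. The sharp worst-case index is $2$ if only the floor is prescribed, $m$ for strict polyhedral problems, and $2m$ for general strict problems. We have not determined the least index of each individual set $L$.

**References:**

1. E. Polak and E. J. Messerli, "Second Order Conditions of Optimality for Constrained Optimization Problems in Finite Dimensional Spaces," Memorandum ERL-M224, University of California, Berkeley, 1967.
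2. M. Canon, C. Cullum, and E. Polak, "Constrained Minimization Problems in Finite Dimensional Spaces," J. SIAM Control, Vol. 4, 1966, pp. 528-547.
3. M. Nouiehed, J.-S. Pang, and M. Razaviyayn, "On the Pervasiveness of Difference-Convexity in Optimization and Statistics," arXiv:1704.03535.
4. F. Flores-Bazán and F. Opazo, "Joint-Range Convexity for a Pair of Inhomogeneous Quadratic Functions and Applications to QP," arXiv:1508.01612.
5. P. T. Thach, "D.c. Sets, D.c. Functions and Nonlinear Equations," Math. Programming, Vol. 58, 1993.
6. P. T. Thach and H. Konno, "On the Degree and Separability of Nonconvexity and Applications to Optimization Problems," Math. Programming, Vol. 77, 1997.
7. A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse Parametric Optimization with an Application to Hybrid System Control," IEEE Trans. Automatic Control, Vol. 60, 2015.
8. K. Falconer, Fractal Geometry, Wiley, Chichester, 1990, Chapter 3.
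9. S. A. Vavasis, "Quadratic Programming is in NP," Information Processing Letters, Vol. 36, 1990.
10. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bull. Soc. Math. France, Vol. 111, 1983.
11. R. Balka and T. Keleti, "Lipschitz Images and Dimensions," Advances in Mathematics, 2024.
12. M. Lubin, I. Zadik, and J. P. Vielma, "Regularity in Mixed-Integer Convex Representability," arXiv:1706.05135.
13. S. M. Bates and A. Norton, "On Sets of Critical Values in the Real Line," Duke Math. J., Vol. 83, 1996.
14. R. J. Gardner, "The Brunn-Minkowski Inequality," Bull. Amer. Math. Soc., Vol. 39, 2002.

## Appendix: Proof of Theorems (7), (11) and (15), Corollary (12) and Remark (13)

**Theorem (7):** Since $\dim_P\Gamma\le m-1$ always, the "if" statements follow from the constructions for Theorem (11) below. We prove the "only if" statements.

Let the triple be admissible. Choose $\xi_i^\pm\in C$ which $A$ maps to plus and minus the $i$-th unit vector, and put

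$$\xi(y)=\sum_{i=1}^m\big(\max(y^i,0)\,\xi_i^++\max(-y^i,0)\,\xi_i^-\big).$$

The map $\xi:E^m\to C$ is Lipschitz and positively homogeneous, and $A\xi(y)=y$. For $x\in C$ define

**17.** $$g_x(y)=q\big(\|y\|x+\xi(y-\|y\|Ax)\big).$$

Then $g_x\in V$. The argument of $q$ lies in $C$ and is mapped by $A$ to $y$, so the graph of $g_x$ lies in $L$. For any $x'\in C$, the continuous function $\rho\mapsto q(x'+\rho x_0)$ tends to $+\infty$, while $A(x'+\rho x_0)=Ax'$. Hence $L$ contains the upward ray from each of its points, and $\operatorname{epi}g_x\subset L$.

If $x\in C$ and $y=Ax\ne0$, then $q(x)=g_{x/\|y\|}(y)$. If $Ax=0$, then $q(x)\ge0$, so $(q(x),0)$ lies in every Lipschitz paraboloid. Thus $L=\bigcup_{x\in C}\operatorname{epi}g_x$, which proves (i).

If $C$ is closed, put $v_j(y)=\min\{g_x(y)\mid x\in C,\ \|x\|\le j\}$. The minimum is attained by compactness. The functions involved have a common Lipschitz constant on $B$, so $v_j\in V$. We have $L=\bigcup_j\operatorname{epi}v_j$, which proves (ii).

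If the triple is strict, every subset of $C$ on which $A$ is bounded and $q$ is bounded above is bounded. Otherwise, normalizing an unbounded sequence would give a unit vector in $N$ with $q\le0$. Choose $j$ which bounds the norms of all $x\in C$ with $\|Ax\|=1$ and $q(x)\le\max_Sg_0$. Every $x\in C$ with $\|Ax\|=1$ then satisfies $\|x\|\le j$ or $q(x)>g_0(Ax)$. In both cases $q(x)\ge v_j(Ax)$. By homogeneity $L=\operatorname{epi}v_j$, which proves (iii).

**Theorem (11), the constructions:** Embedding a power of a metric in a Euclidean space is an idea of Assouad [10]. We need only the following one-sided estimate, which can also be deduced from [11]. No continuity is claimed. A *cap* is a closed spherical cap of positive radius.

**18. Lemma:** Let $Y\subset E^m$ be $\beta$-small, let $p>2\beta$ be an integer, and let $W$ be a cap in the unit sphere of $E^{p+1}$. There are a map $e:Y\to W$ and a constant $c>0$ such that $\|e(y)-e(y')\|^2\ge c\|y-y'\|$ on $Y$.

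*Proof.* Fix $\alpha$ with $2\beta<\alpha<p$. For each $l\ge0$, order the half-open dyadic cubes of side $2^{-l}$ which meet $Y$, so that children of an earlier cube precede children of a later one. Let $\nu_l(y)$ be the position of the cube containing $y$. Since $\nu_l=O(2^{l\beta})$, we can choose $c_0>0$ so that

$$\sigma(y)=c_0\sum_{l\ge0}2^{-l\alpha/2}\nu_l(y)\in[0,1)\qquad(y\in Y).$$

Suppose that $y,y'$ first lie in different cubes at level $l$. Then $\|y-y'\|=O(2^{-l})$, and all nonzero differences $\nu_i(y)-\nu_i(y')$ have the same sign. Therefore $|\sigma(y)-\sigma(y')|\ge c_02^{-l\alpha/2}\ge c_1\|y-y'\|^{\alpha/2}$ for some $c_1>0$.

Choose an integer $b\ge2$ with $b^p\ge(2b)^\alpha$, and a bijection $\pi$ from $\{0,\dots,b^p-1\}$ to $\{0,2,\dots,2b-2\}^p$. Let $\sigma_l(y)$ be the digits of $\sigma(y)$ in base $b^p$, and put

$$\varphi(y)=\sum_{l\ge1}(2b)^{-l}\pi(\sigma_l(y))\in[0,1]^p .$$

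If the digits for $y$ and $y'$ first differ in place $l$, then $|\sigma(y)-\sigma(y')|\le b^{p-pl}$, while

$$\|\varphi(y)-\varphi(y')\|\ge\Big(2-\frac{2b-2}{2b-1}\Big)(2b)^{-l}\ge(2b)^{-l}.$$

Hence $\|\varphi(y)-\varphi(y')\|^\alpha\ge b^{-pl}\ge b^{-p}c_1\|y-y'\|^{\alpha/2}$. Composing $\varphi$ with a bi-Lipschitz embedding of $[0,1]^p$ in $W$ proves the lemma.

Now let $L=\bigcup_{g\in\mathcal G}\operatorname{epi}g$, with $\emptyset\ne\mathcal G\subset V$ and $\dim_P\Gamma\le\beta$. Any triple producing $L$ is admissible, since $L$ projects onto $E^m$ and its fibre over $0$ is $[0,\infty)$.

*Step 1: Blocks.* If $\mathcal G$ is countable, let $(v_j)$ enumerate it. Otherwise, for each sufficiently large integer $j$, let $v_j$ be the infimum of those members of $\mathcal G$ whose Lipschitz constant on $B$ is at most $j$. In either case $v_j\in V$ and $v=\inf_jv_j$. The sets

$$T_j=\{\theta\in S\mid v_j(\theta)=v(\theta)\}=\bigcap_i\{\theta\in S\mid v_j(\theta)\le v_i(\theta)\}$$

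are compact and cover $\Gamma$. If $\mathcal G$ is countable, their union equals $\Gamma$.

Fix $\beta'$ with $\beta<\beta'<(k-1)/2$. Cover $\Gamma$ by countably many $\beta'$-small sets $G_i$, which may be taken closed. Each pair $(Y,g)=(T_j\cap G_i,\ v_j)$ with $Y\neq\emptyset$ is a *block of the first kind*. The union $\Gamma'$ of these sets $Y$ contains $\Gamma$, and equals $\Gamma$ if $\mathcal G$ is countable.

Next consider a closed ball $Y\subset B$ with rational centre and radius, and a rational number $a$ such that $v<a$ on $Y$. The set $\{v<a\}$ is open, and $v$ is bounded above on $B$. Hence $g=a+\Lambda\operatorname{dist}(\cdot,Y)$ exceeds $v$ on $B$ if $\Lambda$ is large. For every such $Y$ and $a$ fix one such $g$, and call $(Y,g)$ a *block of the second kind*.

Enumerate all blocks as $(Y_j,g_j)$, $j\ge1$. Let $\Lambda_j\ge1$ bound both $|g_j|$ and the Lipschitz constant of $g_j$ on $B$. In all cases $g_j\ge v$ on $B$.

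*Step 2: The cone.* In the unit sphere of $E^k$ choose pairwise disjoint caps $W_j$ converging to a point $e_\infty$ which lies in none of them. This is possible because $k\ge2$. By compactness there are $\gamma_j\in(0,1]$ such that

$$1-\langle e,e'\rangle\ge\gamma_j\quad\text{for } e\in W_j,\ \ e'\in\{e_\infty\}\cup\bigcup_{i\ne j}W_i .$$

For a block of the first kind, take $e_j:Y_j\to W_j$ and $c_j>0$ from Lemma (18), with $p=k-1$. For a block of the second kind, let $e_j:Y_j\to W_j$ be constant. Choose $\tau_j\ge\max(j,\,8\Lambda_j/\gamma_j)$. For blocks of the first kind require also $(\tau_j^2-\Lambda_j)c_j\ge3\Lambda_j$. Define

**19.** $$Z_j=\text{closure of }\Big\{\big(y,\ \tau_j,\ (\tau_j^2-g_j(y))^{1/2}e_j(y)\big)\ \Big|\ y\in Y_j\Big\}.$$

Let $q$ and $A$ be as in (10). Then $Z_j$ is compact, $AZ_j=Y_j$, and $q(x)=g_j(Ax)$ on $Z_j$. For a block of the second kind, $Z_j$ is convex.

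The *generators* are the points of the sets $Z_j$, together with $w_0=(0,1,0)$ and $w_\infty=(0,1,e_\infty)$. Let $C$ consist of their finite nonnegative combinations.

A point of $Z_j$ has the form $(y,\tau_j,\tau_j\kappa e)$ with $e\in W_j$, $\kappa>0$, and

**20.** $$|\kappa-1|\le|\kappa^2-1|\le\Lambda_j/\tau_j^2\le\gamma_j/(8j).$$

The sets $\tau_j^{-1}Z_j$ therefore converge to $w_\infty$. Thus the generators, normalized to $t=1$, form a compact set. Its convex hull is compact, and so $C$ is closed.

*Step 3: Pairs of generators.* Let $x\in Z_i$ and $x'\in Z_j$ be distinct. Unless $i=j$ and the block is of the second kind, we claim that

**21.** $$-q(x-x')>(\Lambda_i+\Lambda_j)\,\|Ax-Ax'\| .$$

Suppose first that $i=j$. For unit vectors $e,e'$ and $s,s'>0$ we have $\|se-s'e'\|^2\ge ss'\|e-e'\|^2$. By the choice of $\tau_j$, and by passage to the closure,

$$-q(x-x')=\|u-u'\|^2\ge3\Lambda_j\|y-y'\| .$$

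This gives (21) if $y\ne y'$. If $y=y'$, then $u\ne u'$, and (21) again holds.

Suppose now that $i\ne j$, and put $\gamma=\max(\gamma_i,\gamma_j)$. By (20), $|\kappa\kappa'-1|\le\gamma/2$. Writing $q(\cdot,\cdot)$ for the symmetric bilinear form of $q$, we obtain

$$q(x,x')=\tau_i\tau_j\big(1-\kappa\kappa'\langle e,e'\rangle\big)\ge\tfrac12\tau_i\tau_j\gamma\ge4\max(\Lambda_i,\Lambda_j).$$

Hence $-q(x-x')=2q(x,x')-q(x)-q(x')\ge3(\Lambda_i+\Lambda_j)$. Since $\|Ax-Ax'\|\le2$, the claim follows.

For $x\in Z_j$ we also have $q(x,w_0)=\tau_j>0$ and, by (20), $q(x,w_\infty)\ge\frac78\tau_j\gamma_j>0$.

*Step 4: Combinations of generators.* Call a generator *exceptional* if it is $w_\infty$ or comes from a block of the first kind. We prove the following assertion.

**22.** Let $x$ be a combination, with positive coefficients, of a nonempty finite set of generators. Unless this set consists of a single exceptional generator, $q(x)>v(Ax)$.

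Write $x=x'+s w_0+s'w_\infty$, where $x'$ collects the terms from the sets $Z_j$. If there are no such terms, then $s>0$, and $q(x)=s^2+2ss'>0=v(0)$. Otherwise Step 3 gives $q(x)\ge q(x')$, with strict inequality if $s+s'>0$.

By homogeneity, assume that $x'=\sum_i\rho_ix_i$ is a convex combination of distinct points $x_i\in Z_{j(i)}$, with all $\rho_i>0$. Terms from one block of the second kind may be merged, by convexity. Put $y_i=Ax_i$ and $y=Ax'=Ax\in B$. By (21),

$$\begin{aligned}
q(x')&=\sum_i\rho_i\,q(x_i)-\tfrac12\sum_{i,l}\rho_i\rho_l\,q(x_i-x_l)\\
&\ge\sum_i\rho_i\Big(g_{j(i)}(y_i)+\Lambda_{j(i)}\sum_l\rho_l\|y_i-y_l\|\Big)\\
&\ge\sum_i\rho_i\,g_{j(i)}(y)\ \ge\ v(y).
\end{aligned}$$

The first inequality is strict if at least two terms remain. The last is strict if a block of the second kind occurs. This proves (22).

*Step 5: The set produced.* Let $\|y\|<1$ and $y^0>v(y)$. By upper semicontinuity, some block of the second kind has $y\in Y_j$ and $g_j(y)<y^0$. Adding a suitable multiple of $w_0$ to the point of $Z_j$ over $y$ raises $q$ to $y^0$. By homogeneity, $C$ produces every point strictly above the floor.

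Together with (22), this shows that $C$ produces exactly the set (8) with $\Gamma'$ in place of $\Gamma$. If $\mathcal G$ is countable, this set is $L$.

In general it contains $L$, and we put $C'=\{x\in C\mid(q(x),Ax)\in L\}$. This is a cone which produces $L$. To see that it is convex, take two nonzero elements and expand them in generators. Either both are multiples of one exceptional generator, or (22) applies to their sum. In both cases the sum belongs to $C'$. This proves (i).

Finally, let $L=\operatorname{epi}v$ with $v\in V$, and let $k=2m$. Since $S$ is $(m-1)$-small, we may take $(Y_1,g_1)=(S,v)$. The subcone generated by $Z_1$ and $w_0$ is closed and produces $L$. A nonzero element of this subcone with $Ax=0$ is not a multiple of a single point of $Z_1$, so (22) gives $q(x)>0$. The triple is therefore strict, which proves the first assertion of (iii).

**Theorem (11), the lower bounds:** We test a representation on segments, as in the midpoint lemma of [12]. The use of a divergent sum of powers of gap lengths is familiar from the study of critical values [13].

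Put $d=m-1$ and $p=\lfloor2\beta\rfloor=k-2$, so that $0\le p\le2d$. If $q$ has index at most $p+1$, there is a linear map $U:E^n\to E^{p+1}$ such that $q(x)+\|Ux\|^2$ is positive semidefinite. Consequently, for $\rho\in[0,1]$,

**23.** $$q(\rho x+(1-\rho)x')\le\rho\,q(x)+(1-\rho)\,q(x')+\tfrac14\|Ux-Ux'\|^2 .$$

*The case $p=0$.* Let $L$ be the union of the epigraphs of $(j^{-1}-1)\|y\|^2$, $j\ge1$. Its floor is $-\|y\|^2$ and its contact set is empty. Suppose that a triple of index at most one produces it.

Over three unit vectors at mutual angles of $120^\circ$, choose points of $C$ with $q<-\frac12$. The scalar $Ux$ is nonzero at each, so it has the same sign at two of them. Rescale these two to obtain $x,x'\in C$ with $Ux=Ux'$. Their images $y,y'$ satisfy $\langle y,y'\rangle<0$, and (23) gives

$$q\Big(\frac{x+x'}2\Big)<-\frac{\|y\|^2+\|y'\|^2}4<-\Big\|\frac{y+y'}2\Big\|^2 .$$

This value is below the floor, a contradiction.

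*The case $p\ge1$.* Put

$$\lambda=2^{-2d/p}\le\tfrac12,\qquad \ell_j=\lambda^j\,\frac{j+2}{2(j+1)}\quad(j\ge0),\qquad \delta_j=\frac{2^{-jd/p}}{j}\quad(j\ge1).$$

Construct a Cantor set $F_0\subset[0,1]$ by retaining, in each interval of level $j-1$, the two end intervals of length $\ell_j$. The gap between them has length

**24.** $$\ell_{j-1}-2\ell_j\ge\frac{\lambda^{j-1}}{2j(j+1)}\ge\frac{\lambda^j}{2j^2}=\frac{\delta_j^2}2 .$$

The set $F=F_0^d$ is covered by $2^{jd}=(\lambda^j)^{-p/2}$ *cubes of level $j$*, each of side $\ell_j\le\lambda^j$. Hence $F$ is $(p/2)$-small. Choose $v\in V$ with

$$v(1,z)=\operatorname{dist}(z,F)-1\qquad\text{for } z\in[0,1]^d .$$

Such a function exists, because this formula prescribes a Lipschitz function on a subset of $S$, which can be extended to $S$.

**25. Lemma:** If a triple of index at most $p+1$ produces a set $L$ with floor $v$, then $\{z\in F\mid(-1,(1,z))\in L\}$ is of the first category in $F$.

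*Proof.* For each such $z$ choose $x(z)\in C$ with $Ax(z)=(1,z)$ and $q(x(z))=-1$. Then $\|Ux(z)\|\ge1$. Put $\mu(z)=1/\|Ux(z)\|$ and $e(z)=\mu(z)Ux(z)$.

Fix an integer $M\ge1$ and one of two opposite closed hemispheres of the unit sphere in $E^{p+1}$. Let $G$ consist of those $z$ for which $\mu(z)\ge1/M$ and $e(z)$ lies in this hemisphere. There are countably many such sets, so it suffices to show that $G$ is nowhere dense in $F$.

Let $z,z'\in G$, with associated values $\mu,\mu',e,e'$, and let $\zeta$ lie on the segment $[z,z']$. There is $\rho\in[0,1]$ such that

$$\rho\mu\,(1,z)+(1-\rho)\mu'\,(1,z')=\bar\mu\,(1,\zeta),\qquad \bar\mu=\rho\mu+(1-\rho)\mu'\ge1/M .$$

Applying (23) to $\mu x(z)$ and $\mu'x(z')$ gives

$$\bar\mu^2\big(\operatorname{dist}(\zeta,F)-1\big)\le-\rho\mu^2-(1-\rho)\mu'^2+\tfrac14\|e-e'\|^2\le-\bar\mu^2+\tfrac14\|e-e'\|^2 .$$

Thus $\|e-e'\|^2\ge4M^{-2}\operatorname{dist}(\zeta,F)$.

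If $z,z'$ lie in different cubes of level $j$, we can choose $\zeta$ with one coordinate at the centre of a gap of level at most $j$. By (24), $\operatorname{dist}(\zeta,F)\ge\delta_j^2/4$, and so $\|e-e'\|\ge\delta_j/M$. A closed hemisphere is bi-Lipschitz equivalent to a ball in $E^p$. After rescaling, we obtain a bounded map $\varphi:G\to E^p$ such that

**26.** $$\|\varphi(z)-\varphi(z')\|\ge2\delta_j\quad\text{whenever } z,z' \text{ lie in different cubes of level } j .$$

Suppose that $G$ is somewhere dense in $F$. Then it meets every cube of the construction inside some cube $Q_0$ of level $j_0\ge1$. For such a cube $Q$ of level $j$, let $O_Q$ be the open $\delta_j$-neighbourhood of $\varphi(G\cap Q)$. Let $s_j$ be the least value of $\operatorname{vol}(O_Q)^{1/p}$ among these cubes of level $j$.

By (26), the sets $O_{Q'}$ belonging to the $2^d$ children of $Q$ are disjoint. Moreover, $O_Q$ contains the sum of their union and the open ball of radius $\delta_j-\delta_{j+1}$ about the origin. The Brunn-Minkowski inequality [14] states that

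$$\operatorname{vol}(X+Y)^{1/p}\ge\operatorname{vol}(X)^{1/p}+\operatorname{vol}(Y)^{1/p}$$

for nonempty bounded open sets $X,Y\subset E^p$. Since $\delta_{j+1}\le2^{-d/p}\delta_j$, it gives $s_j\ge2^{d/p}s_{j+1}+c\,\delta_j$, with $c>0$ independent of $j$. That is,

$$2^{jd/p}s_j\ge2^{(j+1)d/p}s_{j+1}+\frac cj\qquad(j\ge j_0).$$

Summation gives $s_{j_0}=\infty$. This contradicts the boundedness of $\varphi$ and proves the lemma.

Let $K$ be the closed cone formed by the rays through $\{1\}\times F$. Let $L$ be the union of the epigraphs of

**27.** $$v(y)+j^{-1}\|y\|\operatorname{dist}(y,K),\qquad j\ge1 .$$

Its floor is $v$. Its contact set $K\cap S$ is a Lipschitz image of $F$, and so has packing dimension at most $p/2\le\beta$. By Baire's theorem, $F$ is not of the first category in itself. Lemma (25) therefore shows that every triple producing $L$ has index at least $p+2=k$. This proves (ii).

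With $p=2d$, the same lemma shows that $\operatorname{epi}v$ requires index at least $2d+2=2m$. This completes (iii).

**Corollary (12):** On $S$ put

$$v_j(\theta)=j^{-1}+\max\Big\{-j,\ \sup_{\theta'\in S}\big(v(\theta')-j\|\theta-\theta'\|\big)\Big\}.$$

These functions are Lipschitz and exceed $v$. They converge to $v$ pointwise, by upper semicontinuity. Extend them to members of $V$. The union of their epigraphs has floor $v$ and empty contact set, so Theorem (11)(i) applies with $\beta=0$.

**Remark (13):** Take $F$ and $v$ as in Lemma (25), with $p=2d$. Choose a dense sequence $(z_i)$ in $F$, and let

$$D=\bigcap_{l\ge1}\ \bigcup_{i\ge1}\{z\in F\mid\|z-z_i\|<2^{-i-l}\}.$$

This is a dense $G_\delta$ subset of $F$ of Hausdorff dimension zero. Form the union of the epigraphs (27), with $K$ now ranging over the individual rays through $\{1\}\times D$. Its floor is $v$, and its contact set consists of the directions of these rays. Since $D$ is not of the first category in $F$, Lemma (25) shows that this union requires index $2m$.

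**Theorem (15):** Let the triple be strict and $C$ polyhedral. By Theorem (7), $L=\operatorname{epi}v$ with $v\in V$. We use the usual argument by faces (compare [9]).

Consider the faces $\Phi$ of $C$ for which $q$ is positive definite on $\operatorname{span}\Phi\cap\ker A$. For $y\in A(\operatorname{span}\Phi)$, the form $q$ has a unique minimizer $X_\Phi y$ on $\{x\in\operatorname{span}\Phi\mid Ax=y\}$, and it depends linearly on $y$. Extend $X_\Phi$ linearly to $E^m$, and put

$$q_\Phi=q\circ X_\Phi,\qquad P_\Phi=\{y\in A(\operatorname{span}\Phi)\mid X_\Phi y\in\Phi\}.$$

Clearly $v\le q_\Phi$ on the polyhedral cone $P_\Phi$.

For given $y$, the minimizers defining $v(y)$ form a nonempty compact set. Choose one, $x$, of largest norm, and let $\Phi$ be the face with $x$ in its relative interior. Along $\operatorname{span}\Phi\cap\ker A$, the derivative of $q$ at $x$ vanishes and $q$ is positive semidefinite. A null direction would give a segment of minimizers centred at $x$, contrary to the choice of $x$. Hence $\Phi$ is one of the faces considered, and $x=X_\Phi y$. This proves (16).

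If $v(y)=-\|y\|^2$, one of the finitely many closed sets $\{q_\Phi=v\}$ has an interior point. Then $q(X_\Phi y)=-\|y\|^2$ identically, so the index is at least $m$.

Conversely, let $v$ be continuous and of the form (16). On each segment $v$ agrees piecewise with the forms $q_j$, because distinct polynomials of one variable coincide at finitely many points. Hence $v\in V$. Let $\Lambda$ be its Lipschitz constant on $B$. We first show that

**28.** $$v\Big(\sum_jy_j\Big)\le\sum_jv(y_j)+3\Lambda\sum_{i\ne j}\|y_i\|\,\|y_j\| .$$

Discard zero terms and normalize, so that $y_j=\rho_j\theta_j$ with $\theta_j\in S$, $\rho_j>0$ and $\sum\rho_j=1$. For $y=\sum y_j$ we have $\|y-\theta_j\|\le2(1-\rho_j)$. Also $v(\theta_j)\le\rho_jv(\theta_j)+\Lambda(1-\rho_j)$. Therefore $v(y)\le\rho_jv(\theta_j)+3\Lambda(1-\rho_j)$. Multiplying by $\rho_j$ and summing gives (28).

After subdividing by the orthants, we may assume that there are unit vectors $a_j$ with $\langle a_j,y\rangle\ge\|y\|/\sqrt m$ on $P_j$. Choose distinct unit vectors $e_j\in E^m$ and orthogonal maps $O_j$ with $O_ja_j=e_j$. Put $U_jy=\langle a_j,y\rangle e_j+\varepsilon O_jy$, where $\varepsilon>0$. For $x=(y_1,\dots,y_J)$ define

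$$C=P_1\times\dots\times P_J,\qquad Ax=\sum_jy_j,$$

$$H(x)=\sum_{i\ne j}\big(\langle a_i,y_i\rangle\langle a_j,y_j\rangle-\langle U_iy_i,U_jy_j\rangle\big).$$

On $C$, the $(i,j)$ term of $H$ is at least

$$\big((1-\langle e_i,e_j\rangle)/m-2\varepsilon-\varepsilon^2\big)\|y_i\|\|y_j\|.$$

Fix $\varepsilon$ so small that $H(x)\ge c\sum_{i\ne j}\|y_i\|\|y_j\|$ on $C$, with $c>0$. On the whole space,

$$H(x)+\Big\|\sum_jU_jy_j\Big\|^2=\Big(\sum_j\langle a_j,y_j\rangle\Big)^2+\sum_j\big(2\varepsilon\langle a_j,y_j\rangle^2+\varepsilon^2\|y_j\|^2\big)\ge\varepsilon^2\|x\|^2 .$$

Put $q(x)=\sum_jq_j(y_j)+MH(x)$. For large $M$, the form $q(x)+M\|\sum_jU_jy_j\|^2$ is positive semidefinite, so $q$ has index at most $m$. If also $Mc\ge3\Lambda+1$, then (16) and (28) give

$$q(x)\ge v(Ax)+\sum_{i\ne j}\|y_i\|\,\|y_j\|\qquad(x\in C).$$

By (16), each value $v(y)$ is attained at a point with at most one nonzero component. A nonzero element of $N$ has at least two nonzero components, so $q$ is positive there. Such elements exist, since opposite nonzero vectors lie in different cones $P_j$. The triple is therefore strict and produces $\operatorname{epi}v$, which completes the proof.
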